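# Which numerical viscosities give uniformly exponentially stable approximations of damped systems with unbounded feedbacks?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an exponentially stable system $\dot z=Az-BB^*z$ with an unbounded feedback and a bounded transfer function, and ask which viscosities make the implicit midpoint scheme uniformly exponentially stable. For a monotone low-pass filter, equal to one near the origin and applied at each time step, we prove that a Dini-type condition is sufficient. It is also necessary for every such system in a class that contains the pointwise damped string and the wave equation with Dirichlet boundary feedback in a smooth bounded domain. In particular, the sharp frequency cutoff and the trapezoidal filter, which are harmless for bounded feedbacks, fail for these systems. For monotone viscosities that are bounded at low frequencies and coercive at high frequencies, the decay rate is at least of order $|\log\Delta t|^{-2}$, and this order is attained. We find the exact order of the rate when the feedback is scalar and the spectral gaps are bounded.

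## 1 Introduction

Let $X$ and $Y$ be complex Hilbert spaces (real spaces are complexified). Let $A$ be a skew-adjoint operator in $X$ with compact resolvent, and let $B\in\mathfrak L(Y,D(A)')$. We study time discretizations of
$$\dot z=Az-BB^*z,\qquad z(0)=z_0\in X.\tag{1}$$
To give a meaning to (1), we suppose that $B^*$ is extended linearly to $X_B=D(A)+(I-A)^{-1}BY$, in such a way that $H(\lambda)=B^*(\lambda-A)^{-1}B$ belongs to $\mathfrak L(Y)$ for $\operatorname{Re}\lambda>0$ and satisfies the energy balance
$$\operatorname{Re}\langle H(\lambda)v,v\rangle=\operatorname{Re}\lambda\,\|(\lambda-A)^{-1}Bv\|^2.\tag{2}$$
This is automatic for equations $\ddot u+A_0u+B_0B_0^*\dot u=0$ with $B_0^*\in\mathfrak L(D(A_0^{1/2}),Y)$. We write $A_d=A-BB^*$, with domain $\{z\in X_B: Az-BB^*z\in X\}$.

Two hypotheses are in force throughout. The first comes from [4].

**(H)** $H$ is bounded on a line $\operatorname{Re}\lambda=\beta>0$.

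**(E)** $A_d$ generates an exponentially stable semigroup.

Let $h=\Delta t$ be the time step. The midpoint scheme hardly damps frequencies much larger than $1/h$, so one adds a viscous step:
$$\frac{\tilde z^{k+1}-z^k}{h}=A_d\Big(\frac{z^k+\tilde z^{k+1}}2\Big),\qquad z^{k+1}=\big(I-h\nu_h(|A|)\big)\tilde z^{k+1}.\tag{3}$$
We make the following assumption on the viscosity.

**(V)** The functions $\nu_h:[0,\infty)\to[0,1/h]$ are nondecreasing, and there are $M\ge1$ and $0<\delta_0<\delta_1$ such that $\nu_h(\delta_0/h)\le M$ and $\nu_h(\delta_1/h)\ge1/M$.

The usual implicit viscosity $h^2A^2$ corresponds to $\nu_h(\mu)=h^2\mu^2/(1+h^3\mu^2)$. Another standard choice is a *filter*: a nonincreasing function $\sigma:[0,\infty)\to[0,1]$, equal to $1$ on some interval $[0,\delta]$ with $\delta>0$, but not identically $1$. The viscous step is then
$$z^{k+1}=\sigma(h|A|)\tilde z^{k+1},\qquad\text{that is,}\qquad \nu_h(\mu)=\frac{1-\sigma(h\mu)}h.\tag{4}$$

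Write (3) as $z^{k+1}=T_hz^k$. The operator $T_h$ is a contraction, and we measure its decay by the halving time
$$\tau_h=h\min\{k:\|T_h^k\|\le1/2\}\in(0,\infty].$$
Thus $\|z^k\|\le2\cdot2^{-kh/\tau_h}\|z^0\|$. The scheme is *uniformly exponentially stable* if $\limsup_{h\to0}\tau_h<\infty$.

When $B$ is bounded, the shape of the viscosity is immaterial. Ervedoza and Zuazua [8, Section 2.3] allow a wide class of operators that are bounded on frequencies below $\delta/h$ and coercive above. Balegh and Hajjej [5] consider the viscosity $h^2A^2$ under (H), and assert in their Remark 4.1 that the other choices remain valid. Our goal is to decide which ones do.

Let $(\phi_j)$ be an orthonormal basis with $A\phi_j=i\mu_j\phi_j$, and put $b_j=B^*\phi_j$. Let $d_N$ be the cardinality of $\mathcal B_N=\{j:N\le\mu_j<2N\}$. Our necessary condition concerns systems with the following property.

**(S)** For each $\theta>0$ there is $L\ge1$ such that, for all large $N$, we have $d_N\ge1$ and some orthogonal projection $\Pi$ in $Y$ satisfies
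$$\operatorname{rank}\Pi\le Ld_N/N,\qquad\sum_{j\in\mathcal B_N}\|(I-\Pi)b_j\|^2\le\theta d_N.$$

In words, the number of inputs that a frequency band really uses is at most proportional to its number of modes per unit frequency. This holds if $\dim Y<\infty$ and $d_N\ge cN$. It also holds for the wave equation with Dirichlet feedback in any dimension (Section 5.3).

The main result is the following.

**Theorem 1.1.** *Assume (H) and (E), and let $\sigma$ be a filter. Consider the condition*
$$\sup_{x\ge0}\int_{1-\sigma(x)}^1\frac{1-\sigma(x+s)}{s^2}\,ds<\infty.\tag{D}$$

*(i) If (D) holds, the scheme (3)–(4) is uniformly exponentially stable.*

*(ii) If (D) fails and the system satisfies (S), the scheme is not uniformly exponentially stable.*

For instance, if $1-\sigma(\delta+s)$ is comparable to $s^p$ for $0<s\le1$, then (D) holds exactly when $p>1$. The raised cosine filter passes the test. The trapezoidal filter and the sharp cutoff do not.

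For general viscosities, the decay rate is governed by the complex number
$$J_h(\omega)=1+\int_1^{1/h}\frac{\nu_h(\omega+t)}{t\,\big(t-i\nu_h(\omega+t)\big)}\,dt,\qquad\omega\ge0.\tag{5}$$

**Theorem 1.2.** *Assume (H), (E) and (V). The following statements hold for all small $h$, with constants independent of $h$.*

*(i) We have*
$$\frac1{\tau_h}\ge c\inf_{\omega\ge0}\Big(\nu_h(\omega)+|J_h(\omega)|^{-2}\Big).$$
*In particular, $\tau_h\le C\log^2(1/h)$.*

*(ii) If $\dim Y=1$ and there is $\ell$ such that every real interval of length $\ell$ contains some $\mu_j$, then*
$$\frac1{\tau_h}\asymp\inf_{\omega\ge0}\Big(\nu_h(\omega)+\operatorname{Re}\frac1{J_h(\omega)}\Big).$$

*(iii) If $\sup_{\omega\in\mathbb R}\sum_j\dfrac{|\langle v,b_j\rangle|^2}{1+|\mu_j-\omega|}\le C\|v\|^2$ for all $v\in Y$, then $\tau_h\le C$. This is the case if $B$ is bounded.*

**Corollary 1.3.** *For a family $(\nu_h)$ satisfying (V), the following are equivalent.*

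*(a) The scheme (3) is uniformly exponentially stable for every system satisfying (H) and (E).*

*(b) It is uniformly exponentially stable for the damped string of Section 5.1.*

*(c) There are $c,C>0$ such that, for all small $h$, $|J_h(\omega)|\le C$ whenever $\nu_h(\omega)\le c$.*

Our strategy rests on the following observation. In $H(\beta+i\omega)$, the modes above $\omega$ and the modes below $\omega$ may each contribute a term of logarithmic size, and (H) holds because these terms cancel. A viscosity that rises abruptly just above $\omega$ spoils the cancellation. In effect it places an impedance $J_h(\omega)$ in series with the damper, which then hardly acts on the last unfiltered modes. We make this precise with a Schur complement in the resolvent equation. When $\dim Y=\infty$, we also need to select a mode on which the impedance is large. We do so by an energy increment argument for an operator-valued dyadic martingale.

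The closest earlier works are [8] and [5]. Both rely on the discrete observability inequality of [7]. The proof of Lemma 4.1 in [5] uses the norm of $B$ as a bounded operator, so we do not rely on it. Remark 4.1 below gives an independent proof of the main theorem of [5] for small time steps.

Unbounded damping with viscosity was studied by Tebou and Zuazua [14] for finite differences in one space dimension, and by Tebou [13] for continuous-time equations. The discretization of unbounded dampings is listed as an open problem in [15, Section 3.5.1]. A logarithmic obstruction at the end of an arithmetic progression appears in function theory, in an example of Baranov described by Rupam [12]. To our knowledge, the sharp conditions on the viscosity and the logarithmic rates obtained here are new.

Section 2 collects preliminary facts. Section 3 studies the resolvent of $T_h$, and Section 4 proves the main results. Section 5 treats the three examples of [5].

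The positive constants $c,C$ depend only on the system and on the constants in (V). We write $a\asymp b$ for $cb\le a\le Cb$. The time step is always assumed small.

## 2 Some background and preliminaries

We put $z_j=\langle z,\phi_j\rangle$, and $bb^*$ denotes the operator $v\mapsto\langle v,b\rangle b$. The resolvent identity and (2) give the strongly convergent series
$$H(\lambda)-H(\lambda')=\sum_j\Big(\frac1{\lambda-i\mu_j}-\frac1{\lambda'-i\mu_j}\Big)b_jb_j^*,\qquad\operatorname{Re}H(\lambda)=\sum_j\frac{\operatorname{Re}\lambda}{|\lambda-i\mu_j|^2}b_jb_j^*.\tag{6}$$
By (H) and the second formula, $\|\sum_{x\le\mu_j\le x+1}b_jb_j^*\|\le C$ for all $x\in\mathbb R$. Hence, for all scalars $k_j$ and all $\omega\in\mathbb R$,
$$\Big\|\sum_jk_jb_jb_j^*\Big\|\le C\sum_{n\in\mathbb Z}\ \sup_{n\le\mu_j-\omega<n+1}|k_j|.\tag{7}$$
We shall often use that a bounded operator $Z$ with $\operatorname{Re}Z\ge I$ is invertible, with $\|Z^{-1}\|\le1$.

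The first lemma is the wave packet condition of [11]; see [6] for its use in resolvent estimates.

**Lemma 2.1.** *There is $\varepsilon\in(0,1)$ such that $\|B^*z\|\ge c\|z\|$ for all $\omega\in\mathbb R$ and all $z\in\operatorname{span}\{\phi_j:|\mu_j-\omega|\le\varepsilon\}$.*

**Proof.** Put $\lambda=\beta+i\omega$, $v=-(I+H(\lambda))^{-1}B^*z$ and $x=z+(\lambda-A)^{-1}Bv$. Then $B^*x=-v$, so $x\in D(A_d)$ and
$$(i\omega-A_d)x=(i\omega-A)z-\beta(x-z).$$
By (2) and (H), $\|x-z\|\le C\|B^*z\|$. By (E), the resolvent of $A_d$ is bounded on $i\mathbb R$. Therefore $\|z\|\le C\varepsilon\|z\|+C\|B^*z\|$, and we take $\varepsilon$ small. □

The next lemma is a discrete quantitative Gearhart–Prüss theorem, in the spirit of [10].

**Lemma 2.2.** *Let $T$ be a contraction on $X$. Let $\rho\in[1/2,\infty]$ be the least constant such that $\|z\|\le\rho\|(\zeta-T)z\|$ for all $z$ and all $|\zeta|=1$. Then*
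$$\rho/2\le\min\{k:\|T^k\|\le1/2\}\le6\rho.$$

**Proof.** If $\|T^n\|\le1/2$, then $\rho\le\sum_k\|T^k\|\le2n$.

Conversely, let $\rho<\infty$. Boundary points of the spectrum are approximate eigenvalues, so the spectrum lies in the open unit disc. By Parseval's identity, the solution of $x_{k+1}=Tx_k+f_k$, $x_0=0$, satisfies $\sum\|x_k\|^2\le\rho^2\sum\|f_k\|^2$. Take $f_k=T^kx$ for $k<n$ and $f_k=0$ afterwards. Then $x_{k+1}=(k+1)T^kx$ for $k<n$, whence $\frac13n^3\|T^nx\|^2\le\rho^2n\|x\|^2$. Thus $\|T^n\|\le\sqrt3\rho/n$. □

Denote by $\psi_\omega(t)$ the integrand in (5). With $\nu=\nu_h(\omega+t)$, we have
$$\operatorname{Re}\psi_\omega=\frac\nu{t^2+\nu^2},\qquad\operatorname{Im}\psi_\omega=\frac{\nu^2}{t(t^2+\nu^2)},\qquad|\psi_\omega|\asymp\frac{\min(\nu,t)}{t^2}.\tag{8}$$
In particular,
$$1\le\operatorname{Re}J_h\le|J_h|\le1+\log(1/h),\qquad|J_h|^{-2}\le\operatorname{Re}J_h^{-1}\le|J_h|^{-1}.\tag{9}$$

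**Lemma 2.3.** *The total variation of $\psi_\omega$ on $[1,\infty)$ is at most $3$, and $|J_h(\omega)-J_h(\omega')|\le3|\omega-\omega'|$.*

**Proof.** We have $\psi_\omega(t)=i/t-i/(t-i\nu_h(\omega+t))$. The function $s(t)=t+\nu_h(\omega+t)$ is increasing. Between $t_1<t_2$, the second term of $\psi_\omega$ changes by at most $2(1/s(t_1)-1/s(t_2))$. This proves the first claim.

For the second, write
$$J_h(\omega)=1+i\log\frac1h-i\int_{\omega+1}^{\omega+1/h}\frac{d\mu}{\mu-\omega-i\nu_h(\mu)}.$$
Let $\omega<\omega'$. On the common range of integration, the two integrands differ by at most $(\omega'-\omega)(\mu-\omega')^{-2}$. The remaining ranges have total length at most $2(\omega'-\omega)$, and there the integrands are bounded by $1$. □

Since $\operatorname{Re}J_h\ge1$, it follows that $|J_h|$ and $\operatorname{Re}J_h^{-1}$ change by bounded factors when $\omega$ moves by a bounded amount.

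## 3 Resolvent estimates for time-discrete systems

We first write the resolvent equation in the basis $(\phi_j)$. We then treat high and low frequencies separately.

### 3.1 The resolvent equation

Put $r(\mu)=(1-ih\mu/2)^{-1}$ and $u(\mu)=r(\mu)/\overline{r(\mu)}=2r(\mu)-1$. We abbreviate
$$r_j=r(\mu_j),\quad u_j=u(\mu_j),\quad\nu_j=\nu_h(|\mu_j|),\quad\sigma_j=1-h\nu_j,\quad\tilde b_j=r_jb_j.$$
Let $Rz=B^*(I-\frac h2A)^{-1}z=\sum_jz_j\tilde b_j$ and $Z_0=I+H(2/h)$. By (6) and (7),
$$\operatorname{Re}Z_0=I+\tfrac h2RR^*,\qquad\|R\|^2\le C/h.\tag{10}$$

Consider one step of (3) starting from $z$. Let $m=(z+\tilde z)/2$ and $v=B^*m$. Then $m=(I-\frac h2A)^{-1}z-(\frac2h-A)^{-1}Bv$, and therefore
$$Z_0v=Rz,\qquad\tilde z_j=u_j\big(z_j-h\langle v,\tilde b_j\rangle\big),\qquad(T_hz)_j=\sigma_j\tilde z_j.$$
Using (10), we obtain the energy identity
$$\|z\|^2-\|T_hz\|^2=2h\|v\|^2+\sum_j(1-\sigma_j^2)|\tilde z_j|^2.\tag{11}$$

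For $\omega\in\mathbb R$, set $\zeta=u(\omega)$, $t_j=\mu_j-\omega$, $\zeta_j=\zeta\bar u_j$, and
$$e_j^0=\frac{\zeta_j-1}h=-it_jr(\omega)\bar r_j,\qquad e_j=\frac{\zeta_j-\sigma_j}h=e_j^0+\nu_j.$$
Since $|\zeta_j|=1$ and $0\le\sigma_j\le1$,
$$|e_j|\ge\max\big(\nu_j,\tfrac12|e_j^0|\big),\qquad\operatorname{Re}e_j=\nu_j-\tfrac h2|e_j^0|^2.\tag{12}$$
Define $f\in X$ by
$$f_j=e_jz_j+\sigma_j\langle v,\tilde b_j\rangle,\qquad Z_0v=Rz.\tag{13}$$
The coordinates of $(\zeta-T_h)z$ are $hu_jf_j$. The numbers $u(\omega)$ are dense in the unit circle, so Lemma 2.2 gives
$$\tau_h\asymp\sup_{\omega\in\mathbb R}\ \sup_{z\ne0}\frac{\|z\|}{\|f\|}.\tag{14}$$

### 3.2 The high frequencies

**Lemma 3.1.** *If $|\omega|\ge2\delta_1/h$, then $\|z\|\le C\|f\|$.*

**Proof.** The left side of (11) is at most $2h\|f\|\|z\|$. Hence
$$2\|v\|^2+\sum_j\nu_j|\tilde z_j|^2\le2\|f\|\|z\|.$$
If $|\mu_j|\ge\delta_1/h$, then $\nu_j\ge1/M$ and $|z_j|\le|\tilde z_j|+h|f_j|$. If $|\mu_j|<\delta_1/h$, then $|\zeta-u_j|\ge c$, so $|e_j|\ge c/h$ and $|z_j|\le Ch(|f_j|+|\langle v,\tilde b_j\rangle|)$. Summing and using (10), we get
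$$\|z\|^2\le C\|f\|\|z\|+Ch^2\|f\|^2+Ch\|v\|^2.$$
The result follows. □

### 3.3 The low frequencies

Passing to the conjugate Hilbert spaces changes $\mu_j$ into $-\mu_j$ and preserves the hypotheses of Theorem 1.2. We therefore assume in this subsection that $0\le\omega\le2\delta_1/h$. Then $a=|r(\omega)|^2\in[c,1]$.

With $\varepsilon$ from Lemma 2.1, define the set of resonant modes
$$\mathcal P=\{j:|t_j|\le\varepsilon,\ \nu_j\le M\}.$$
From (12) and the bound $|r_j|^{-1}\le C(1+h|t_j|)$, we get
$$|e_j|\ge c,\qquad|r_j/e_j|\le\frac C{1+|t_j|}\qquad(j\notin\mathcal P).\tag{15}$$
Eliminating the other modes from (13) leads to the operator
$$Z=Z_0+\sum_{j\notin\mathcal P}\frac{\sigma_j}{e_j}\,\tilde b_j\tilde b_j^*.$$
The number $\frac{\sigma_j}{e_j}+\frac h2=\frac h2\,\frac{\zeta_j+\sigma_j}{\zeta_j-\sigma_j}$ has nonnegative real part. Hence (10) gives $\operatorname{Re}Z\ge I$.

The next lemma is the key estimate.

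**Lemma 3.2.** *If $\mathcal P\ne\emptyset$, then $\|Z-(K_1-iK_2)\|\le C$, where*
$$K_1=\sum_{1\le t_j\le1/h}\frac{a\nu_j}{a^2t_j^2+\nu_j^2}\,b_jb_j^*,\qquad K_2=\sum_{1\le t_j\le1/h}\frac{\nu_j^2}{t_j(a^2t_j^2+\nu_j^2)}\,b_jb_j^*.$$
*Moreover, $\|Z\|\le C|J_h(\omega)|$. Under the assumptions of Theorem 1.2(ii), $|Z|\asymp|J_h(\omega)|$ and $\operatorname{Re}Z^{-1}\asymp\operatorname{Re}J_h(\omega)^{-1}$.*

**Proof.** By (6), $Z=I+H(\beta+i\omega)+\sum_jk_jb_jb_j^*$, where
$$k_j=\mathbf 1_{j\notin\mathcal P}\,\frac{\sigma_j|r_j|^2}{e_j}+\frac h2r_j-\frac1{\beta-it_j}.$$
The first two terms of $Z$ are bounded by (H), and $|k_j|\le C$ when $|t_j|<1$. For $|t_j|\ge1$, the identity $|r_j|^2/e_j^0+\frac h2r_j=i/t_j$ gives $k_j=\kappa_j+O(t_j^{-2})$, with
$$\kappa_j=|r_j|^2\Big(\frac{\sigma_j}{e_j}-\frac1{e_j^0}\Big)=-\frac{|r_j|^2\nu_j\zeta_j}{e_je_j^0}.$$
By (12),
$$|\kappa_j|\le C\min\Big(\frac{|r_j|}{|t_j|},\frac{\nu_j}{t_j^2}\Big).\tag{16}$$
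We now apply (7) on three ranges.

*The range $|t_j|>1/h$.* Here $|r_j|\le C/(h|t_j|)$, so $|\kappa_j|\le C/(ht_j^2)$. These terms have a bounded sum.

*The range $-1/h\le t_j\le-1$.* If $\mu_j\ge0$, then $\nu_j\le M$, because $\nu_h$ is monotone and $\mathcal P\ne\emptyset$. If $-\delta_0/h\le\mu_j<0$, then $\nu_j\le M$ by (V). In both cases $|\kappa_j|\le C/t_j^2$. Otherwise $|t_j|\ge\delta_0/h$ and $|\kappa_j|\le Ch$. The sum is again bounded.

*The range $1\le t_j\le1/h$.* If $\nu_j=0$, then $\kappa_j=0$. If $\nu_j>0$, then
$$\frac1{\kappa_j}=\frac{at_j^2}{\nu_j}+it_j\frac{\overline{r(\omega)}}{\bar r_j}=\frac{at_j^2}{\nu_j}+it_j-\frac h2t_j^2\,\overline{r(\omega)}.$$
The coefficient of $b_jb_j^*$ in $K_1-iK_2$ is $\kappa_j'=(at_j^2/\nu_j+it_j)^{-1}$. By (16), $|\kappa_j-\kappa_j'|\le\frac h2t_j^2|\kappa_j||\kappa_j'|\le Ch$. This proves the first assertion.

By (8), the coefficients of $K_1$ and $K_2$ are comparable to $\operatorname{Re}\psi_\omega(t_j)$ and $\operatorname{Im}\psi_\omega(t_j)$. By Lemma 2.3, the Riemann sums of $\psi_\omega$ with a fixed mesh differ from its integral by $O(1)$. So (7) yields
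$$\|K_1\|\le C\operatorname{Re}J_h(\omega),\qquad\|K_2\|\le C(1+\operatorname{Im}J_h(\omega)).$$

Under the assumptions of Theorem 1.2(ii), Lemma 2.1 shows that $\sum|b_j|^2\ge c$ over each interval of length $\ell$. Thus $1+K_1\asymp\operatorname{Re}J_h(\omega)$ and $1+K_2\asymp1+\operatorname{Im}J_h(\omega)$. Since $\operatorname{Re}Z\ge1$, we also have $\operatorname{Re}Z\asymp1+K_1$ and $|Z|\asymp1+K_1+K_2$. The last assertion follows. □

Lower bounds for $\tau_h$ come from approximate eigenvectors.

**Lemma 3.3.** *Let $j\in\mathcal P$. Then $1/\tau_h\le C(|e_j|+\|Z^{-1}b_j\|)$. If $\mathcal P=\{j\}$, then also*
$$1/\tau_h\le C\big|e_j+\sigma_j\langle Z^{-1}\tilde b_j,\tilde b_j\rangle\big|.$$

**Proof.** Put $v=Z^{-1}\tilde b_j$. Define $z$ by $z_j=1$, $z_k=0$ for the other $k\in\mathcal P$, and $z_k=-\sigma_k\langle v,\tilde b_k\rangle/e_k$ for $k\notin\mathcal P$. Then $\|z\|\ge1$ and $Rz=\tilde b_j-(Z-Z_0)v=Z_0v$.

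In (13), we have $f_k=0$ for $k\notin\mathcal P$, $f_j=e_j+\sigma_j\langle v,\tilde b_j\rangle$, and $f_k=\sigma_k\langle v,\tilde b_k\rangle$ for the other $k\in\mathcal P$. Both estimates follow from (7) and (14). □

## 4 Proofs of the main results

### 4.1 Proof of Theorem 1.2

**Upper bounds for $\tau_h$.** Let $\gamma=|J_h|^{-2}$ in case (i), $\gamma=\operatorname{Re}J_h^{-1}$ in case (ii), and $\gamma=1$ in case (iii). Put $m_h=\inf_{\omega\ge0}(\nu_h(\omega)+\gamma(\omega))$, so that $m_h\le M+1$. By (14) and Lemma 3.1, it suffices to prove $m_h\|z\|\le C\|f\|$ for $0\le\omega\le2\delta_1/h$.

Let $z^{\mathcal P}=\sum_{j\in\mathcal P}z_j\phi_j$. Solving (13) for the coordinates outside $\mathcal P$, we get
$$Zv=Rz^{\mathcal P}+y,\qquad y=\sum_{j\notin\mathcal P}\frac{f_j}{e_j}\tilde b_j.$$
By (15) and (7), $\|y\|\le C\|f\|$ and $\|z-z^{\mathcal P}\|\le C(\|f\|+\|v\|)$. By (7) and Lemma 2.1, $\|Rz^{\mathcal P}\|\asymp\|z^{\mathcal P}\|$. Since $\|Z^{-1}\|\le1$, we conclude that
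$$\|z\|\le C(\|z^{\mathcal P}\|+\|f\|).\tag{17}$$
We may therefore assume $\mathcal P\ne\emptyset$.

In all three cases, $\operatorname{Re}Z^{-1}\ge c\gamma(\omega)I$. In case (ii), this is contained in Lemma 3.2. In the other cases we use $\operatorname{Re}Z^{-1}\ge\|Z\|^{-2}I$. In case (iii), $\|Z\|\le C$ because the coefficients of $K_1$ and $K_2$ are at most $1/t_j$.

For $j\in\mathcal P$, we have $\sigma_j\ge1/2$ and, by (12), $\operatorname{Re}e_j/\sigma_j\ge\nu_j-h$. Multiply (13) by $\bar z_j/\sigma_j$, sum over $\mathcal P$ and take real parts:
$$\sum_{j\in\mathcal P}(\nu_j-h)|z_j|^2+\operatorname{Re}\langle Z^{-1}Rz^{\mathcal P},Rz^{\mathcal P}\rangle\le C\|f\|\|z^{\mathcal P}\|.$$
The second term is at least $c\gamma(\omega)\|z^{\mathcal P}\|^2$. By (9), it absorbs the term $-h\|z^{\mathcal P}\|^2$. By Lemma 2.3, $\gamma(\omega)\asymp\gamma(|\mu_j|)$ for $j\in\mathcal P$. Hence $m_h\|z^{\mathcal P}\|\le C\|f\|$, and (17) gives the claim. The bound $\tau_h\le C\log^2(1/h)$ follows from (9).

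**The lower bound in case (ii).** Lemma 3.3, applied with a fixed $\mu_j\ge0$ and $\omega=\mu_j$, shows that $1/\tau_h\le C$. Given $\omega_0\ge0$, we must prove
$$1/\tau_h\le C\big(\nu_h(\omega_0)+\operatorname{Re}J_h(\omega_0)^{-1}\big).$$
We may thus assume that $\nu_h(\omega_0)<1/M$ and $|J_h(\omega_0)|\ge C_1$, where $C_1$ is a large constant. The first condition gives $\omega_0<\delta_1/h$. The second gives $\omega_0>\ell+1$, since (V) and (8) show that $J_h$ is bounded on $[0,\ell+1]$.

Choose $\mu_j\in[\omega_0-\ell,\omega_0]$, so that $\nu_j\le\nu_h(\omega_0)$. Let $\omega$ vary in $[\mu_j-\varepsilon,\mu_j+\varepsilon]$. Since $\dim Y=1$, Lemma 2.1 forces $\mathcal P=\{j\}$. The function
$$F(\omega)=e_j+\sigma_j|\tilde b_j|^2/Z$$
is then continuous.

At the two endpoints, $\operatorname{Im}e_j=-t_j(a+O(h))$ has opposite signs and modulus at least $c\varepsilon$. On the other hand, $|Z|\ge cC_1$ by Lemmas 3.2 and 2.3. If $C_1$ is large enough, $F(\omega)$ is therefore real for some $\omega$. At this point, Lemma 3.3 and (12) give
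$$1/\tau_h\le C|F(\omega)|\le C\big(\nu_j+h+\operatorname{Re}Z^{-1}\big)\le C\big(\nu_h(\omega_0)+\operatorname{Re}J_h(\omega_0)^{-1}\big).\qquad\square$$

**Proof of Corollary 1.3.** Theorem 1.2(i) shows that (c) implies (a), and clearly (a) implies (b). The string satisfies the assumptions of Theorem 1.2(ii). By (9), (b) therefore implies (c). □

**Remark 4.1.** Let $\nu_h(\mu)=h^2\mu^2/(1+h^3\mu^2)$. If $\nu_h(\omega)\le1/2$, then $\omega\le1/h$, so $\nu_h(\omega+t)\le4$ for $t\le1/h$. Hence $|J_h(\omega)|\le5$ and (c) holds. This proves the main theorem of [5] for small $h$.

### 4.2 Proof of Theorem 1.1

Put $g=1-\sigma$. We may take $\delta\le1$, and we fix $\delta_1>1$ with $g(\delta_1)>0$. Then (V) holds with $\delta_0=\delta$ and $M=1/g(\delta_1)$.

**Sufficiency.** Suppose that $\nu_h(\omega)\le1$, and put $x=h\omega$. Then $g(x)\le h$, and (D) gives
$$|J_h(\omega)|\le1+\int_h^1\frac{g(x+s)}{s^2}\,ds\le C.$$
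Theorem 1.2(i) applies.

**Necessity.** Assume that (S) holds and (D) fails. Fix a small $\theta>0$, take $L$ from (S), and put $\eta=\theta/L$. We shall find arbitrarily small $h$ with $1/\tau_h\le C\theta^{1/4}$. The constants $c,C$ below do not depend on $\theta$ or $L$.

*Step 1: choice of a frequency band.* Set
$$\Lambda(x)=\int_{g(x)}^1\frac{\min(g(x+s),s)}{s^2}\,ds\le\log\frac1{g(x)}.$$
Suppose that $g(x)<s_0\le1$ and $g(x+s_0)>s_0$. Then the integrand equals $1/s$ on $[s_0,g(x+s_0)]$, so $g(x+s_0)\le e^{\Lambda(x)}s_0$. The integral in (D) is therefore at most $\Lambda(x)e^{\Lambda(x)}$, and $\Lambda$ is unbounded. Since $\Lambda(x)\le\Lambda(\delta)$ for $x\le\delta$ and $\Lambda\le\log M$ on $[\delta_1,\infty)$, it is unbounded on $[\delta,\delta_1]$.

Take $x\in[\delta,\delta_1]$ with $\Lambda(x)$ large, possibly infinite. Put $N=\eta/g(x)$ if $g(x)>0$, and take $N$ large if $g(x)=0$. Define $w_n=\min(1,2^ng(x+2^{-n}))$. Then
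$$\sum_{0\le n\le\log_2N}w_n\ge\int_{1/N}^1\frac{\min(g(x+s),s)}{s^2}\,ds.$$
When $g(x)>0$, the right side is at least $\Lambda(x)-\log(1/\eta)$. In either case, we can make both $N$ and this sum as large as we wish, with $Ng(x)\le\eta$.

Fix $n_0$ with $2^{n_0}\ge6\delta_1/\delta$, and $q\ge1$ with $2^{-q}\le\eta^2$. Since $w_n\le1$, we can arrange that there are integers $n_0<n_1<\dots<n_k\le\log_2N$, with $k\ge\eta^{-2}$, such that
$$\sum_{n=n_i+q}^{n_{i+1}}w_n\ge\frac1\eta\qquad(0\le i<k).\tag{18}$$
We write $d=d_N$ and take $\Pi$ from (S).

*Step 2: a block of scales on which the spectral density is almost constant.* For $n_0\le n\le n_k$, put $\ell_n=2^{1-n}N/\delta$, so that $1\le\ell_n\le N/(3\delta_1)$. Let $I_n(\mu)$ be the interval of the form $[l\ell_n,(l+1)\ell_n)$, $l\in\mathbb Z$, that contains $\mu$. Set
$$F_n(\mu)=\frac1{\ell_n}\sum_{j\in\mathcal B_N,\ \mu_j\in I_n(\mu)}b_jb_j^*.$$
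We use the Hilbert norm $\|F\|_2^2=\int_{\mathbb R}\operatorname{tr}(F^*F)\,d\mu$. By (7), $0\le F_n(\mu)\le CI$ and $\|b_j\|\le C$, so
$$\|F_n\|_2^2\le C\int\operatorname{tr}F_n\,d\mu\le Cd.$$

For $m\le n$, $F_m$ is the orthogonal projection of $F_n$ onto the functions that are constant on the intervals of level $m$. The increments $F_{n_{i+1}}-F_{n_i}$ are therefore orthogonal. Since $k\ge\eta^{-2}$, some pair $(m,m')=(n_i,n_{i+1})$ satisfies
$$\|F_n-F_m\|_2\le\|F_{m'}-F_m\|_2\le C\eta\sqrt d\qquad(m\le n\le m').$$
As $F_m$ is constant on intervals of length $\ell_m$, we also have, for $n\ge m+q$,
$$\|F_m(\cdot+2\ell_n)-F_m\|_2^2\le4\,\frac{2\ell_n}{\ell_m}\,\|F_m\|_2^2\le C\eta^2d.$$
Define
$$W=\sum_{n=m+q}^{m'}w_n,\qquad G=\frac1W\sum_{n=m+q}^{m'}w_nF_n(\cdot+2\ell_n),\qquad F=F_{m'}.$$
By the triangle inequality, $\|F-G\|_2\le C\eta\sqrt d$. Both $F$ and $G$ are supported in $[0,3N]$ and constant on the intervals of level $m'$.

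*Step 3: choice of a mode.* Put $\Phi=(I+G/\eta)^{-1}$, so that $\|\Phi\|\le1$ and $\|\Phi G\|\le\eta$. We have
$$\sum_{j\in\mathcal B_N}\langle\Phi(\mu_j)b_j,b_j\rangle=\int\operatorname{tr}(\Phi F)\,d\mu.$$
We split $\Phi F=\Phi F(I-\Pi)+\Phi(F-G)\Pi+\Phi G\Pi$. By (S) and the Cauchy–Schwarz inequality, the three integrals are bounded respectively by
$$\sum_{j\in\mathcal B_N}\|b_j\|\|(I-\Pi)b_j\|\le C\sqrt\theta\,d,$$
$$\sqrt{3N\operatorname{rank}\Pi}\;\|F-G\|_2\le C\sqrt L\,\eta d,\qquad3N\eta\operatorname{rank}\Pi\le3L\eta d.$$
Since $L\eta=\theta$, some $j\in\mathcal B_N$ satisfies
$$\langle\Phi(\mu_j)b_j,b_j\rangle\le C\sqrt\theta.\tag{19}$$

*Step 4: choice of the time step.* Take $h=x/\mu_j$ and $\omega=\mu_j$. Then
$$\frac\delta{2N}\le h\le\frac{\delta_1}N,\qquad\omega\le\frac{\delta_1}h,\qquad e_j=\nu_j=\frac{g(x)}h\le\frac{2\eta}\delta.$$
In particular, $j\in\mathcal P$ if $\theta$ is small.

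Let $m+q\le n\le m'$ and $\ell_n<t<3\ell_n$. Then $1\le t\le1/h$ and $ht\ge2^{-n}$, so $\nu_h(\omega+t)\ge c\ell_nw_n$. By (8), $|\psi_\omega(t)|\ge cw_n/\ell_n$. The interval $I_n(\mu_j+2\ell_n)$ lies in $\mu_j+(\ell_n,3\ell_n)$, and each $t$ belongs to at most two of the intervals $(\ell_n,3\ell_n)$. With the notation of Lemma 3.2, (18) therefore gives
$$Q:=I+K_1+K_2\ge c\big(I+WG(\mu_j)\big)\ge c\,\Phi(\mu_j)^{-1}.$$
By (19), $\langle Q^{-1}b_j,b_j\rangle\le C\sqrt\theta$.

Finally, let $v=Z^{-1}b_j$. Since $\operatorname{Re}Z\ge I$, Lemma 3.2 yields
$$\langle Qv,v\rangle\le C|\langle Zv,v\rangle|=C|\langle b_j,v\rangle|\le C\langle Q^{-1}b_j,b_j\rangle^{1/2}\langle Qv,v\rangle^{1/2}.$$
Hence $\|v\|^2\le C\sqrt\theta$, and Lemma 3.3 gives $1/\tau_h\le C\theta^{1/4}$. As $N$ is arbitrarily large and $\theta$ is arbitrarily small, $\limsup_{h\to0}\tau_h=\infty$. □

**Remark 4.2.** In (D), it is not enough to test the edge $x=\delta$ of the pass band. Let $g=2^{-n^2}$ on $(\delta+2^{-n-1},\delta+2^{-n}]$ for $n\ge0$, and $g=1$ beyond $\delta+1$. The integral converges at $x=\delta$, but at $x=\delta+2^{-n}$ it is at least $2^{2n-1}-1$.

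## 5 Applications

### 5.1 The string with a pointwise damper

Let $\alpha>0$, and let $\xi\in(0,1)$ be a rational number whose numerator, in lowest terms, is odd. Consider
$$u_{tt}-u_{xx}+\alpha u_t(\xi,t)\delta_\xi=0\quad\text{on }(0,1),\qquad u(0,t)=u_x(1,t)=0.$$
Hypotheses (H) and (E) hold [2]. Here $\dim Y=1$ and $\mu_j=(j+\frac12)\pi$, $j\in\mathbb Z$. So (S) and the assumptions of Theorem 1.2(ii) are satisfied.

**Theorem 5.1.** *Let $\sigma$ be a filter with $1-\sigma(\delta+s)\asymp s^p$ for $0<s\le1$, where $p\ge0$. For this string, and with constants that may depend on $\sigma$,*
$$\tau_h\asymp\begin{cases}1&\text{if }p>1,\\ \log(1/h)&\text{if }p=1,\\ \log^2(1/h)&\text{if }0\le p<1.\end{cases}$$

**Proof.** If $p>1$, then $g(x+s)\le C(g(x)+s^p)$, so (D) holds. The bound $\tau_h\ge c$ was shown in Section 4.1.

If $p\le1$, take $\omega=\delta/h$. Then $\nu_h(\omega)=0$ and
$$J_h(\omega)=1+\int_h^1\frac{g(\delta+s)}{s\,(s-ig(\delta+s))}\,ds,\qquad\operatorname{Im}J_h(\omega)\asymp\log(1/h).$$

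For $p<1$, we have $\operatorname{Re}J_h(\omega)\le1+C\int_0^1s^{-p}ds\le C$. Theorem 1.2(ii) gives the lower bound on $\tau_h$, and Theorem 1.2(i) gives the upper bound.

For $p=1$, the same $\omega$ gives $\tau_h\ge c\log(1/h)$. Conversely, if $\nu_h(\omega)\le1$, then $\omega\le\delta/h+C$, so $\nu_h(\omega+t)\le Ct$ for $t\ge1$. By (8), $\operatorname{Re}J_h(\omega)\asymp|J_h(\omega)|$. Hence $\operatorname{Re}J_h(\omega)^{-1}\ge c/\log(1/h)$, and Theorem 1.2(ii) concludes the proof. □

The loss also occurs for implicit, positive definite viscosities. Take the viscous step $z^{k+1}-\tilde z^{k+1}=-hV_hz^{k+1}$, where $V_h=h^2I$ on the frequencies $|\mu_j|\le1/h$ and $V_h=h^{-1}I$ on the others. This operator commutes with $A$, and it is bounded at low frequencies and coercive at high frequencies.

At $\omega=1/h$, we have $\nu_h(\omega)\le h^2$ and $\nu_h(\omega+t)=1/(2h)$ for $t>0$. So $\operatorname{Re}J_h(\omega)\le3$ and $\operatorname{Im}J_h(\omega)\asymp\log(1/h)$, whence $\tau_h\asymp\log^2(1/h)$. Thus Remark 4.1 of [5] fails for the first example of that paper.

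### 5.2 The Euler–Bernoulli beam with a pointwise damper

With $\alpha$ and $\xi$ as above, consider
$$u_{tt}+u_{xxxx}+\alpha u_t(\xi,t)\delta_\xi=0,\qquad u(0,t)=u_{xx}(0,t)=u_x(1,t)=u_{xxx}(1,t)=0.$$
Hypotheses (H) and (E) hold [3]. The frequencies are $\pm(j+\frac12)^2\pi^2$, $j\ge0$, and $|b_j|^2\le\alpha$. Because the frequencies grow quadratically, $\sum_j(1+|\mu_j-\omega|)^{-1}$ is bounded in $\omega$. Theorem 1.2(iii) gives the following result.

**Theorem 5.2.** *For this beam, the scheme (3) is uniformly exponentially stable for every viscosity satisfying (V), including the sharp cutoff.*

Hypothesis (S) can therefore not be removed from Theorem 1.1(ii).

### 5.3 The wave equation with Dirichlet boundary feedback

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^\infty$ boundary, and let $\Gamma_0$ be a nonempty open subset of $\partial\Omega$. Consider
$$u_{tt}-\Delta u=0\ \text{ in }\Omega,\qquad u=\partial_{\mathbf n}(-\Delta)^{-1}u_t\ \text{ on }\Gamma_0,\qquad u=0\ \text{ on }\partial\Omega\setminus\Gamma_0,$$
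where $(-\Delta)^{-1}$ is the inverse of the Dirichlet Laplacian. Here $X=L^2(\Omega)\times H^{-1}(\Omega)$ and $Y=L^2(\Gamma_0)$. Hypothesis (H) holds [1, 9]. Hypothesis (E) is a geometric condition on $\Gamma_0$, which holds for instance when $\Gamma_0=\partial\Omega$ [1].

**Theorem 5.3.** *Assume that this system is exponentially stable, and let $\sigma$ be a filter. The scheme (3)–(4) is uniformly exponentially stable if and only if $\sigma$ satisfies (D). If $\Omega$ is a ball, $\Gamma_0=\partial\Omega$ and $\sigma=\mathbf 1_{[0,\delta]}$, then $\tau_h\asymp\log^2(1/h)$.*

**Proof.** We check (S). Let $\varphi_j$ be orthonormal Dirichlet eigenfunctions, with $-\Delta\varphi_j=\mu_j^2\varphi_j$ and $\mu_j>0$. Up to a unimodular factor, $b_j=2^{-1/2}\mu_j^{-1}\partial_{\mathbf n}\varphi_j|_{\Gamma_0}$. By Weyl's law, $d_N\asymp N^n$.

Let $\varphi=\sum_{j\in\mathcal B_N}a_j\mu_j^{-1}\varphi_j$, with $\sum|a_j|^2=1$. The trace theorem and elliptic regularity give
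$$\|\partial_{\mathbf n}\varphi\|_{H^{n-1}(\partial\Omega)}\le C\|\varphi\|_{H^{n+1/2}(\Omega)}\le CN^{n-1/2}.$$
Let $(\chi_k)_{k\ge1}$ be an orthonormal eigenbasis of the Laplace–Beltrami operator on $\partial\Omega$, ordered by eigenvalue. Weyl's law on $\partial\Omega$ gives $\|\chi_k\|_{H^{1-n}(\partial\Omega)}\le C/k$. By duality,
$$\sum_{j\in\mathcal B_N}\big|\langle\mu_j^{-1}\partial_{\mathbf n}\varphi_j,\chi_k\rangle\big|^2\le CN^{2n-1}k^{-2}.$$

For $L'\ge1$, let $\Pi$ be the projection onto the span of the restrictions $\chi_k|_{\Gamma_0}$ with $k\le L'N^{n-1}$. Summing over the remaining $k$, we obtain
$$\operatorname{rank}\Pi\le CL'd_N/N,\qquad\sum_{j\in\mathcal B_N}\|(I-\Pi)b_j\|^2\le Cd_N/L'.$$
Thus (S) holds, and Theorem 1.1 proves the first assertion.

In a ball, both steps of the scheme preserve radial states. The radial subsystem satisfies (H) and (E), with $Y$ replaced by the constant functions. Its frequencies are proportional to the zeros of a Bessel function, so they have bounded gaps. The proof of Theorem 5.1 then gives $\tau_h\ge c\log^2(1/h)$. Theorem 1.2(i), applied to the full system, gives the reverse inequality. □

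For a general domain, we do not determine the order of $\tau_h$ when (D) fails. We only prove that $\tau_h$ is unbounded as $h\to0$ and at most $C\log^2(1/h)$.
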